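# Superlinear and sublinear convergence of the line search on a primal-dual $l_2$ barrier penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita and Yabe globalized Newton's method for the shifted barrier KKT conditions by an Armijo search on a primal-dual merit function. We ask what this search does to the rate of convergence. We assume exact Hessians, an inner tolerance $M_c\mu$ with $M_c<1$, and a barrier parameter $\mu$ that decreases at least linearly and with order below two. We also assume convergence to a KKT point satisfying linear independence and strong second order sufficiency.

If some but not all bounds violate strict complementarity, convergence is always sublinear. Accuracy $\varepsilon$ costs at least $\exp(c\sqrt{\log(1/\varepsilon)})$ Newton steps, and at least $\varepsilon^{-c}$ steps under the usual linear and superlinear updates of $\mu$. Both bounds are sharp up to the constant $c$. Under strict complementarity and with suitable parameters, by contrast, no Maratos effect occurs. Finally, multiplying the weight in the merit function by $\mu$ gives $O(\log(1/\varepsilon))$ steps for linear updates, with or without strict complementarity.

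## 1 Introduction

The problem treated here is

$$\text{minimize } f(x),\ x\in\mathbf R^n,\qquad\text{subject to } g(x)=0,\ Ex\ge0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^2$, and $Ex=(x_1,\dots,x_p)^T$ with $p\ge1$. For $w=(x,y,z)$ put $L(w)=f(x)-y^Tg(x)-z^TEx$. Let $A(x)$ be the Jacobian of $g$, let $v=(x_1z_1,\dots,x_pz_p)^T$, and let $e=(1,\dots,1)^T$. We call $w$ interior if $x_i>0$ and $z_i>0$ for all $i\le p$.

Yamashita and Yabe [13] apply Newton's method to the shifted barrier KKT (SBKKT) conditions

$$r(w,\mu)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)+\mu y\\ v-\mu e\end{pmatrix}=0 \tag{2}$$

and let $\mu\downarrow0$, so that the KKT residual $r_0(w)=r(w,0)$ tends to zero. Starting from

$$F_0(x,\mu)=f(x)-\mu\sum_{i=1}^p\log x_i+\frac1{2\mu}\|g(x)\|^2, \tag{3}$$

they choose step sizes by the Armijo rule for the primal-dual $l_2$ barrier penalty function

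$$F(w,\mu)=F_0(x,\mu)+\rho\log\frac{(e^Tv)^\nu/p+\|g(x)+\mu y\|^2+\|v-\mu e\|^2}{\left(\prod_i v_i\right)^{\nu/p}}, \tag{4}$$

where $\rho>0$ and $0<\nu<2$. They prove global convergence with the line search and superlinear convergence without it. They also warn that the search might reject unit steps near a solution, which is the Maratos effect [7], and suggest overriding it. We ask how fast the method is when the search is left on.

Fast local convergence of interior point and penalty methods is usually obtained by avoiding this question. Gould, Orban, Sartenaer and Toint [5], Armand, Benoist, Omheni and Pateloup [2], and Obara, Okuno and Takeda [9] accept the Newton point on a residual test. Yamashita, Yabe and Tanabe [14] use a nonmonotone rule, and Wächter and Biegler [12] use second order corrections. Kato, Yabe and Yamashita [6] extend the global analysis of [13] to semidefinite constraints. Without strict complementarity, Monteiro and Wright [8] and El-Bakry, Tapia and Zhang [3] show that Newton interior point steps generally converge no faster than linearly. That limitation comes from the search direction. We know of no earlier result showing that a merit function destroys even the linear rate on a whole class of problems.

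Call a bound degenerate if both the variable and its multiplier vanish at the solution. Under Assumption L of Section 2 we prove the following.

* If no bound is degenerate, the monotone search accepts unit steps for suitable parameters. Every Q-order below $1+\nu/2$ is attained with no safeguard (Theorem 1).
* If some but not all bounds are degenerate, the number of steps needed for accuracy $\varepsilon$ grows faster than every power of $\log(1/\varepsilon)$ (Theorem 2). The lower bound is sharp for the minimization of $x_1+x_2^2/2$ over $x\ge0$ (Theorem 3).
* If $\rho$ is replaced by $\rho\mu$ and $\mu$ decreases linearly, then $O(\log(1/\varepsilon))$ steps suffice, however many bounds are degenerate (Theorem 4).

The slowdown has a simple cause. Up to a constant and a vanishing term, the logarithm in (4) is a multiple of the centrality measure familiar from potential reduction methods [11], and this measure does not depend on $\mu$. The line search keeps reducing it, and an update of $\mu$ gives almost nothing back. The iterates are therefore confined to ever narrower neighborhoods of the central path. It is classical that a narrow neighborhood of a curved path forces short steps [10]. Here the neighborhood is created by the line search itself.

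Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on the outer or inner iteration count. We write $a\asymp b$ if $cb\le a\le Cb$. A subscript $+$ marks a value after one step.

## 2 Algorithm and basic estimates

### 2.1 Outer and inner iterations

The following is Algorithm IP of [13], with Algorithm LS of [13] as its inner iteration.

**Algorithm IPLS**

**Step 0.** (Initialize) Choose an interior $w_0$, $M_c>0$ and $\beta,\varepsilon_0\in(0,1)$. Set $k=0$.

**Step 1.** (Parameters) Choose $\mu_k>0$, $\gamma_k\in(0,1)$ and a weight $\rho_k>0$ to be used in (4). Set $w=w_k$ and $\mu=\mu_k$.

**Step 2.** (Test) If $\|r(w,\mu)\|\le M_c\mu$, set $w_{k+1}=w$, increase $k$ by one and go to Step 1.

**Step 3.** (Direction) With $A=A(x)$ and a Hessian approximation $G$, solve

$$\begin{aligned}G\Delta x-A^T\Delta y-E^T\Delta z&=-\nabla_xL(w),\\ A\Delta x+\mu\Delta y&=-g(x)-\mu y,\\ z_i\Delta x_i+x_i\Delta z_i&=\mu-v_i\qquad(i\le p).\end{aligned} \tag{5}$$

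**Step 4.** (Step size) Put $w(\alpha)=w+\alpha\Delta w$. Let $\alpha_{\max}$ be the supremum of the $\alpha$ for which $w(\alpha)$ is interior, and let $\bar\alpha=\min\{1,\gamma_k\alpha_{\max}\}$. Take the first $\alpha$ among $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ such that

$$F(w(\alpha),\mu)-F(w,\mu)\le\varepsilon_0\alpha\nabla F(w,\mu)^T\Delta w. \tag{6}$$

Replace $w$ by $w(\alpha)$ and go to Step 2. □

The *constant weight* $\rho_k=\rho$ is the one in (4). We also consider the *scaled weight* $\rho_k=\rho\mu_k$. The global convergence results of [13] apply to both, since the weight is fixed during each inner iteration.

Put $\lambda_k=\mu_{k-1}/\mu_k$. Let $N_k$ be the number of Newton steps in outer iterations $0,\dots,k$. Let $N(\varepsilon)$ be the number of steps taken until some iterate, inner or outer, satisfies $\|r_0(w)\|\le\varepsilon$.

For a KKT point $w^*$, put $H=\nabla_x^2L(w^*)$ and $A_*=A(x^*)$, and split $\{1,\dots,p\}$ into

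$$\mathcal A=\{i:z_i^*>0\},\qquad\mathcal I=\{i:x_i^*>0\},\qquad\mathcal D=\{i:x_i^*=z_i^*=0\}.$$

**Assumption L**

**(L1)** Every inner iteration terminates, and $w_k$ converges to a KKT point $w^*$.

**(L2)** The second derivatives of $f$ and $g$ are Lipschitz continuous near $x^*$. For large $k$, $G=\nabla_x^2L(w)$ at all iterates in a fixed neighborhood of $w^*$.

**(L3)** The rows of $A_*$ and the rows of $E$ indexed by $\mathcal A\cup\mathcal D$ are linearly independent. The matrix $H$ is positive definite on $\{d:A_*d=0,\ d_i=0\ (i\in\mathcal A)\}$.

**(L4)** We have $M_c<1$ and $\inf_k\gamma_k>0$. There are $\underline\lambda>1$ and $\tau\in[0,1)$ such that $\underline\lambda\le\lambda_k\le C\mu_{k-1}^{-\tau}$ for large $k$. □

This assumption is in force from now on. It allows linear updates of $\mu$. It also allows the rule of [13],

$$\mu_k\asymp\|r_0(w_k)\|^{1+\tau},\qquad 1-\gamma_k\asymp\|r_0(w_k)\|^{\tau_2},\qquad0<\tau<\min\{1,\tau_2\}, \tag{7}$$

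because Step 2 gives $\|r_0(w_k)\|\asymp\mu_{k-1}$.

### 2.2 The merit function along the Newton direction

Let $s$ consist of the first two blocks of $r(w,\mu)$, and let $R$ be the norm of its last two blocks. Define

$$t=\frac{e^Tv}p,\qquad\sigma=\frac\mu t,\qquad\theta=\frac{1-\sigma}2,\qquad\delta=\left\|\frac vt-e\right\|,$$

$$\pi=\log t-\frac1p\sum_i\log v_i\ \ge0,\qquad\Theta=p^{1-\nu}t^{-\nu}R^2,\qquad\eta=\log(1+\Theta).$$

Then

$$F=F_0+\rho_k\{\nu\pi+\eta+(\nu-1)\log p\}. \tag{8}$$

For $i\le p$ put $\xi_i=\Delta x_i/x_i$, $\zeta_i=\Delta z_i/z_i$ and $q_i=\Delta x_i\Delta z_i$. The last equation of (5) and the inequality $4ab\le(a+b)^2$ give

$$v(\alpha)=(1-\alpha)v+\alpha\mu e+\alpha^2q,\qquad q_i\le\frac{(\mu-v_i)^2}{4v_i}. \tag{9}$$

A dot denotes the derivative along $w(\alpha)$ at $\alpha=0$. Put

$$K=G+\mu^{-1}A^TA+E^T\operatorname{diag}(z_i/x_i)E,\qquad Q=\Delta x^TK\Delta x.$$

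Eliminating $\Delta y$ and $\Delta z$ from (5) gives $K\Delta x=-\nabla F_0$. Direct differentiation then yields

$$\begin{gathered}\dot F_0=-Q,\qquad\dot\pi=-\sigma\Big(\frac1p\sum_i\frac t{v_i}-1\Big)\le-\sigma\pi,\\ \dot\Theta=-(2-\nu+\nu\sigma)\Theta,\qquad\dot\eta=\frac{\dot\Theta}{1+\Theta}.\end{gathered} \tag{10}$$

### 2.3 Estimates near the solution

By the standard penalization argument, (L3) implies

$$d^THd\ge c\|d\|^2-C\|A_*d\|^2-C\sum_{i\in\mathcal A}d_i^2\qquad(d\in\mathbf R^n). \tag{11}$$

As $w\to w^*$ and $\mu\to0$, the numbers $1/\mu$ and $z_i/x_i$, $i\in\mathcal A$, tend to infinity. So for interior $w$ near $w^*$ and small $\mu$, the matrix $K$ is positive definite, (5) has a unique solution, and

$$Q\ge c\Big(\|\Delta x\|^2+\mu^{-1}\|A\Delta x\|^2+\sum_iv_i\xi_i^2\Big). \tag{12}$$

For $d=(d^x,d^y,d^z)$ define the seminorm

$$\omega(d)=\|Hd^x-A_*^Td^y-E^Td^z\|+\|A_*d^x\|+\sum_{\mathcal A}|d_i^x|+\sum_{\mathcal I}|d_i^z|.$$

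**Lemma 1** *There are $c_*,C_*>0$ such that $\omega(d)\le\bar\omega+c_*\|d\|$ with $\bar\omega\ge0$ implies*

$$c_*\|d\|^2\le\sum_{\mathcal D}d_i^xd_i^z+C_*\bar\omega^2.$$

*Proof.* Write $\omega=\omega(d)$. Linear independence gives $\|(d^y,d^z)\|\le C(\|d^x\|+\omega)$. Together with (11), this gives $c\|d\|^2\le(d^x)^THd^x+C\omega^2$. Multiplying the first vector in the definition of $\omega$ by $d^x$ shows that

$$(d^x)^THd^x=\sum_{\mathcal D}d_i^xd_i^z+O(\omega\|d\|).$$

Young's inequality now gives $\frac c2\|d\|^2\le\sum_{\mathcal D}d_i^xd_i^z+C\omega^2$. Insert $\omega^2\le2\bar\omega^2+2c_*^2\|d\|^2$ and take $c_*$ small. □

Fix a sufficiently small ball $U$ around $w^*$, and let $F_*(\mu)$ be the infimum of $F_0(x,\mu)$ over interior $w\in U$. We call an interior point $w\in U$ *$\kappa$-regular* for $\mu$ if

$$\pi\le\kappa,\qquad\mu\le\kappa t,\qquad\|s\|\le\kappa t.$$

At such a point $v_i\asymp t$, because $v_i\le pt$ and $\prod v_i\ge e^{-p\kappa}t^p$. The identities

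$$\pi=\frac1p\sum_i\Big(\frac{v_i}t-1-\log\frac{v_i}t\Big),\qquad-\dot\pi=\frac\sigma p\sum_i\frac t{v_i}\Big(\frac{v_i}t-1\Big)^2$$

then show that $\pi\asymp\delta^2$ and $-\dot\pi\asymp\sigma\pi$.

The scale $\sqrt t$ in the next lemma, and the limiting factor $\theta^2=1/4$, are familiar from [3, 8].

**Lemma 2** *Let $w$ be $\kappa$-regular with $t$ sufficiently small. The following statements hold, with constants that may depend on $\kappa$, except that $c_1>0$ does not.*

*(i) $\|w-w^*\|$ and $\|\Delta w\|$ are $O(\sqrt t)$, and they are $O(t)$ if $\mathcal D=\emptyset$. Moreover $g(x)$ and $A\Delta x$ are $O(t)$, and $\xi$ and $\zeta$ are $O(1)$.*

*(ii) $e^Tq/p\ge c_1\|\Delta w\|^2-Ct^2$.*

*(iii) $q_i=\theta^2v_i+O(\mu\delta+t^2)$ for $i\in\mathcal D$, and $q_i=O(t^{3/2})$ for $i\notin\mathcal D$.*

*(iv) $F_0(x,\mu)-F_*(\mu)=O(t^2/\mu)$.*

*Proof.* (i) Regularity gives $g(x)=O(t)$, $x_i\asymp t$ on $\mathcal A$, and $z_i\asymp t$ on $\mathcal I$. By Taylor's formula,

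$$\omega(w-w^*)\le Ct+C_0\|w-w^*\|^2,$$

where $C_0$ does not depend on $\kappa$. Since $U$ is small, Lemma 1 applies and gives $c_*\|w-w^*\|^2\le\sum_{\mathcal D}v_i+Ct^2$. This proves the bounds on $w-w^*$. It also gives $\omega(w-w^*)=O(t)$, and $x_i\asymp z_i\asymp\sqrt t$ on $\mathcal D$.

Now $G-H$ and $A-A_*$ are $O(\sqrt t)$, so (5) gives $\omega(\Delta w)=O(t+\sqrt t\,\|\Delta w\|)$. By Lemma 1,

$$c_*\|\Delta w\|^2\le\sum_{\mathcal D}q_i+Ct^2. \tag{13}$$

As $q_i\le Ct$ by (9), the bounds on $\Delta w$ follow, and $\omega(\Delta w)=O(t)$. The second equation of (5) gives $A\Delta x=O(t)$. The bounds on $\xi$ and $\zeta$ follow from these estimates and the sizes of $x_i$ and $z_i$.

(ii) For $i\notin\mathcal D$ we have $|q_i|\le\omega(\Delta w)\|\Delta w\|\le Ct\|\Delta w\|$. Combining this with (13) and Young's inequality gives (ii) with $c_1=c_*/(2p)$.

(iii) The case $i\notin\mathcal D$ follows from the bound just used. Put $d=\Delta w+\theta(w-w^*)$, so that $\omega(d)=O(t)$. For $i\in\mathcal D$,

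$$z_id_i^x+x_id_i^z=\mu-v_i+2\theta v_i=\sigma(t-v_i),$$

and hence $d_i^xd_i^z\le\sigma^2(t-v_i)^2/(4v_i)=O(\mu\delta)$. Lemma 1 gives $\|d\|^2=O(\mu\delta+t^2)$. The claim follows from

$$q_i=(d_i^x-\theta x_i)(d_i^z-\theta z_i)=\theta^2v_i-\theta\sigma(t-v_i)+d_i^xd_i^z.$$

(iv) For any point of $U$, expansion of $L(\cdot,y^*,z^*)$ gives, with $d=x-x^*$,

$$f(x)=f(x^*)+g(x)^Ty^*+\sum_{\mathcal A}z_i^*x_i+\tfrac12d^THd+O(\|d\|^3). \tag{14}$$

Use (11), the relation $A_*d=g(x)+O(\|d\|^2)$, and $g^Ty^*+\|g\|^2/(4\mu)\ge-\mu\|y^*\|^2$. At all interior points of $U$ we get, for small $\mu$,

$$F_0\ge f(x^*)-C\mu+\sum_{\mathcal A}(cx_i-\mu\log x_i)+\sum_{\mathcal D}(cx_i^2-\mu\log x_i).$$

Minimizing each term gives $F_*(\mu)\ge\hat F-C\mu$, where

$$\hat F=f(x^*)-(|\mathcal A|+|\mathcal D|/2)\,\mu\log\mu.$$

At a regular point, $x_i\ge c\mu$ on $\mathcal A$ and $x_i\ge c\sqrt\mu$ on $\mathcal D$, and (14) gives $f(x)=f(x^*)+O(t)$. Thus $F_0\le\hat F+C(\mu+t+t^2/\mu)$. Since $\mu\le\kappa t$, this proves (iv). □

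By (i) and (L4), there is a constant $\alpha_0\in(0,1/2]$ such that, at these points, $\alpha_0\le\bar\alpha$ and $\alpha_0|\xi_i|,\alpha_0|\zeta_i|\le1/2$. For $0\le\alpha\le\alpha_0$ we then have

$$v_i(\alpha)\asymp t,\qquad g(x(\alpha))=O(t),\qquad A(x(\alpha))\Delta x=A\Delta x+O(\|\Delta x\|^2)=O(t). \tag{15}$$

We shall also use a basic property of backtracking: if (6) holds on $[\beta\hat\alpha,\hat\alpha]$ with $\hat\alpha\le\alpha_0$, the accepted step size is at least $\beta\hat\alpha$.

At $w_k$, Step 2 gives

$$|v_i-\mu_{k-1}|\le M_c\mu_{k-1},\qquad\|s(w_k,\mu_k)\|\le(M_c+\|y_k\|)\mu_{k-1}. \tag{16}$$

So for large $k$ the point $w_k$ is $\kappa_0$-regular for $\mu_k$, with a fixed $\kappa_0$, and $t\asymp\mu_{k-1}$ there.

To extend this to the inner iterates, put

$$\Psi=\pi+b,\qquad b=\frac1\nu\Big(\frac{F_0-F_*(\mu)}{\rho_k}+\eta\Big).$$

By (8), $F-\rho_k\nu\Psi$ is constant during outer iteration $k$. We have $b\ge0$ at interior points of $U$. At regular points, Lemma 2(iv) gives

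$$b=O\big(t^2/(\rho_k\mu)+t^{2-\nu}\big). \tag{17}$$

**Lemma 3** *Suppose that the weight is constant, or that it is scaled and $\{\lambda_k\}$ is bounded. There is $\kappa$ such that, for large $k$, all iterates of outer iteration $k$ are $\kappa$-regular and satisfy $\Psi\le\kappa$ and $t\le C\mu_{k-1}$. Moreover, each step satisfies*

$$t_+\ge(1-\alpha)t+\tfrac12\alpha\mu+c_1\alpha^2\|\Delta w\|^2. \tag{18}$$

*Proof.* For steps within $U$, Taylor's formula gives

$$\|s_+\|\le(1-\alpha)\|s\|+C_1\alpha^2\|\Delta w\|^2,$$

where $C_1$ depends only on the problem and $U$. By (17), applied with $\kappa_0$, the initial values $\Psi(w_k)$ are bounded. Choose $\kappa$ larger than this bound and than $\kappa_0$, $2$ and $C_1/c_1$.

Suppose that $w$ is $\kappa$-regular, $\Psi\le\kappa$, and $t\le C_2\mu_{k-1}$, where $C_2$ is chosen below. For large $k$, Lemma 2(i) gives $w_+\in U$. Since $\dot F\le0$, we have $\pi_+\le\Psi_+\le\Psi\le\kappa$.

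By (L4), $t^2=o(\mu)$. Therefore (9) and Lemma 2(ii) give (18), which implies $\mu\le\kappa t_+$ and $\|s_+\|\le\kappa t_+$.

Finally, (9) gives $e^Tq/p\le t/4+C\mu$, so that

$$t_+\le(1-\tfrac34\alpha)t+C\alpha\mu\le\max\{t,\tfrac43C\mu\}.$$

Here $C$ depends on $\kappa$ but not on $C_2$. The choice $C_2=\max\{2,\frac43C\}$ completes the induction. □

## 3 Superlinear convergence

We first show that the line search need not be overridden when strict complementarity holds.

**Theorem 1** *Suppose that $\mathcal D=\emptyset$, $\varepsilon_0<1/2$, $\lambda_k\to\infty$ and $(1-\gamma_k)\lambda_k\to0$. Suppose also that the weight is constant and $\tau<\nu/2$, or that the weight is scaled. Then, for large $k$, outer iteration $k$ consists of one unit Newton step, and $\|w_{k+1}-w^*\|\asymp\mu_k$. In particular, rule (7) gives Q-order $1+\tau$.*

*Proof.* Let $w=w_k$ and $w_+=w+\Delta w$. We have $t\asymp\mu_{k-1}$, $\sigma\asymp1/\lambda_k\to0$ and $t\lambda_k\to0$. By Lemma 2(i), $\Delta w=O(t)$, so $r(w_+,\mu)=O(t^2)=o(\mu)$. Thus $w_+$ passes the test in Step 2, while $w$ fails it.

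For each $i$, one of $\xi_i,\zeta_i$ is $O(t)$, and $(1+\xi_i)(1+\zeta_i)=v_{+,i}/v_i\asymp\sigma$. Hence both factors are at least $c\sigma>1-\gamma_k$, and $\bar\alpha=1$. It remains to verify (6) at $\alpha=1$.

Since $g+A\Delta x=-\mu y_+$ and $\|\Delta x\|^2=o(\mu)$,

$$\frac{\|g(x_+)\|^2}{2\mu}=\frac{\|g+A\Delta x\|^2}{2\mu}-\frac12\sum_jy_j\,\Delta x^T\nabla^2g_j(x)\Delta x+o(\|\Delta x\|^2).$$

Since $1+\xi_i\ge c\sigma$,

$$\mu\{\xi_i-\log(1+\xi_i)\}\le C\mu\,\xi_i^2\log(1/\sigma)\le\tfrac12v_i\xi_i^2.$$

Adding the expansion of $f$ and using (12), we obtain

$$F_0(x_+,\mu)-F_0(x,\mu)\le\dot F_0+\tfrac12Q+o(\|\Delta x\|^2)\le-(\tfrac12-o(1))Q.$$

Next, $|\dot\pi|=O(\sigma\pi)$, and $v_+=\mu e+q$ with $\|q\|=O(t\|\Delta x\|)$. Therefore

$$\pi_+-\pi-\varepsilon_0\dot\pi\le\pi_+=O(\lambda_k^2\|\Delta x\|^2).$$

Also $|\dot\eta|\le2\eta$ by (10), while $\eta\asymp t^{2-\nu}$ and $\eta_+=O(t^4\mu^{-\nu})=o(t^{2-\nu})$. As $\varepsilon_0<1/2$, these estimates give

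$$F(w_+,\mu)-F(w,\mu)-\varepsilon_0\dot F\le-c\|\Delta x\|^2-c\rho_kt^{2-\nu}+C\rho_k\lambda_k^2\|\Delta x\|^2.$$

For the constant weight, the last term is $O(t^{2-2\tau})=o(t^{2-\nu})$. For the scaled weight, $\rho_k\lambda_k^2=\rho\mu_{k-1}\lambda_k\to0$. So (6) holds in both cases.

Finally, $t\le\|v\|\le C\|w-w^*\|\le Ct$ at the outer iterates, which gives $\|w_{k+1}-w^*\|\asymp\mu_k$. □

For the constant weight and $\tau>\nu/2$, the unit step can be rejected even from an exact SBKKT point. Take $f=\frac12(x_1-1)^2+\frac12(x_2-2)^2$ on $x\ge0$, with $r(w,t)=0$ and $\mu=t^{1+\tau}$. Then $q=t^2(1,\frac14)^T+o(t^2)$, so $\pi$ rises from $0$ to order $t^{2-2\tau}$. The terms $F_0$ and $\eta$ fall by only $O(t^{2-\nu})$, and so $F$ increases.

## 4 Sublinear convergence

In this section the weight is constant and

$$0<|\mathcal D|<p.$$

Let $t_{\mathcal D}$ and $t_{\mathcal N}$ be the averages of the $v_i$ over $\mathcal D$ and over its complement. Put $a=\min\{1/2,\,1-\tau,\,2-\nu\}>0$.

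### 4.1 Lower bound

The first lemma shows that many updates of $\mu$ are expensive.

**Lemma 4** *Throughout outer iteration $k$, both $\pi$ and $\alpha|\theta|$ are $O(e^{-ck})$. Moreover, $N_k\ge ce^{ck}$ for large $k$.*

*Proof.* By Lemma 3 and (17), we have $0\le b\le b_k:=C\mu_{k-1}^a$ throughout outer iteration $k$. By (6) and (10), $\Psi_+\le\Psi-\varepsilon_0\alpha\sigma\pi$. Since $\pi\ge\max\{\Psi-b_k,0\}$, it follows that

$$\max\{\Psi_+-b_k,0\}\le e^{-\varepsilon_0\alpha\sigma}\max\{\Psi-b_k,0\}.$$

Let $S_k$ be the sum of $\alpha\sigma$ over the steps of outer iteration $k$. Then all its iterates satisfy $\pi\le\pi(w_k)+b_k$, and

$$\pi(w_{k+1})\le e^{-\varepsilon_0S_k}\pi(w_k)+b_k. \tag{19}$$

We next bound sums of the $S_k$ from below. For $i\in\mathcal D$, equation (5) gives $|\mu-v_i|\le C\sqrt t\,\|\Delta w\|$. So by (18),

$$t_+\ge(1-\alpha)t+\tfrac12\alpha\mu+c\alpha^2(\mu-v_i)^2/t\ge ct.$$

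The last inequality follows from the first term if $\alpha\le1/2$. Otherwise it follows from the second term if $\mu\ge v_i/2$, and from the third if $\mu<v_i/2$. As $t-t_+\le\alpha t$, we obtain

$$1/t_+-1/t\le C\alpha/t. \tag{20}$$

By (16) and (L4), there is a fixed integer $M$ such that $t(w_{k+M})\le t(w_k)/2$ for large $k$. Multiply (20) by $\mu_{k+M-1}$ and sum over all steps of outer iterations $k,\dots,k+M-1$. This gives

$$C\sum_{l=k}^{k+M-1}S_l\ge\frac{\mu_{k+M-1}}{2t(w_{k+M})}\ge\frac14.$$

Hence (19) yields $\pi(w_{k+M})\le e^{-c}\pi(w_k)+Mb_k$. Since $b_k$ decreases at least geometrically, $\pi$ and $\delta$ are $O(e^{-ck})$ throughout outer iteration $k$.

Now put $D=t_{\mathcal D}-t_{\mathcal N}$. By (9) and Lemma 2(iii),

$$D_+=(1-\alpha)D+\alpha^2\{\theta^2t_{\mathcal D}+O(\mu\delta+t^{3/2})\}.$$

We have $|D|\le2\delta t$, $|D_+|\le2\delta_+t_+$ and $t_+=O(t)$. Therefore

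$$(\alpha\theta)^2\le C(\delta+\delta_++\sqrt t)=O(e^{-ck}).$$

Finally, (9) and Lemma 2(ii) give

$$t_+\ge(1-2\alpha|\theta|-Ct)\,t\ge(1-Ce^{-ck})\,t.$$

Outer iterations $k,\dots,k+M-1$ reduce $t$ by at least one half, so together they contain at least $ce^{ck}$ steps. □

The second lemma shows that one large update is also expensive.

**Lemma 5** *There is $\bar\lambda$ such that, if $k$ is large and $\lambda_k\ge\bar\lambda$, outer iteration $k$ contains at least $c\lambda_k^{a/4}$ steps.*

*Proof.* Put $\chi=\lambda_k^{-a}$. Let $J$ be the number of steps taken in outer iteration $k$ until $t$ first falls below $\sqrt{\mu_k\mu_{k-1}}$. For large $\bar\lambda$, (16) shows that $t$ starts above this level and ends below it. At the start of each of these $J$ steps, (L4) and Lemma 3 give

$$\sigma+\sqrt t+t^2/\mu+t^{2-\nu}=O(\chi).$$

In particular $\theta\ge1/4$, so the accepted step sizes are at most $\alpha_0$ by Lemma 4.

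Let $0\le\alpha\le\alpha_0$. By (9) and Lemma 2(iii),

$$\frac{v_i(\alpha)}{v_i}=\begin{cases}(1-\alpha/2)^2+O(\alpha\chi),&i\in\mathcal D,\\ 1-\alpha+O(\alpha\chi),&i\notin\mathcal D.\end{cases}$$

Put $u=\log(t_{\mathcal D}/t_{\mathcal N})$ and $\varphi=|\mathcal D|/p$, and define

$$\ell(\alpha)=\log\frac{(1-\alpha/2)^2}{1-\alpha}\asymp\alpha^2,\qquad h(u)=\log(\varphi e^u+1-\varphi)-\varphi u.$$

Then

$$u(\alpha)=u+\ell(\alpha)+O(\alpha\chi),\qquad\pi(\alpha)-\pi=h(u+\ell(\alpha))-h(u)+O(\alpha\chi). \tag{21}$$

By (15), the derivative of $F_0$ along the segment is $O(\sqrt t+\mu+t^2/\mu)$. The derivative of $\eta$ is $O(t^{2-\nu})$, because the last two blocks of $r(w(\alpha),\mu)$ and their derivatives are $O(t)$. Also $\dot\pi=O(\sigma)$. So (6) is equivalent to $\Phi(\alpha)\le0$, where

$$\Phi(\alpha):=\Psi(w(\alpha))-\Psi(w)-\varepsilon_0\alpha\dot\Psi=h(u+\ell(\alpha))-h(u)+O(\alpha\chi).$$

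The values of $u$ are bounded, $h'(0)=0$, and $h''>0$. With $u^-=\max\{-u,0\}$, we therefore have

$$\Phi(\alpha)\ge c\alpha^4-Cu^-\alpha^2-C\alpha\chi, \tag{22}$$

$$\Phi(\alpha)\le C\alpha^4-cu^-\alpha^2+C\alpha\chi\qquad\text{if }u<0. \tag{23}$$

By (22), the accepted step size satisfies

$$\alpha^2\le C(u^-+\chi^{2/3}). \tag{24}$$

We show that $u^-$ quickly becomes small. Suppose first that $u^-\ge\chi^{1/2}$, and put $\hat\alpha=c_2\sqrt{u^-}$ with a small constant $c_2$. On $[\beta\hat\alpha,\hat\alpha]$ we have $u^-\alpha\ge\beta c_2\chi^{3/4}$, so (23) gives $\Phi<0$ there when $\bar\lambda$ is large. The accepted step size is thus at least $\beta\hat\alpha$, and (21) gives $u_+\ge u+c_3u^-$ with a constant $c_3\in(0,1)$.

If instead $u^-<\chi^{1/2}$, then (21) gives $u_+\ge u-C\chi$. In both cases,

$$u_+^-\le\max\{(1-c_3)u^-,\,2\chi^{1/2}\}.$$

By (24), the $j$-th step size therefore satisfies $\alpha^{(j)}\le C\{(1-c_3)^{j/2}+\chi^{1/4}\}$. Since $t_+\ge(1-\alpha)t\ge e^{-2\alpha}t$, we conclude that

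$$\tfrac12\log\lambda_k+\log(1-M_c)\le2\sum_{j<J}\alpha^{(j)}\le C+CJ\chi^{1/4}.$$

For large $\bar\lambda$, this gives $J\ge c\chi^{-1/4}$. □

Any admissible way of making $\mu$ small needs either many updates or a large one. This gives the main result.

**Theorem 2** *Let Assumption L hold, let the weight be constant, and let $0<|\mathcal D|<p$. Then, for large $k$,*

$$\log N_k\ge c\Big(k+\max_{1\le l\le k}\log\lambda_l\Big). \tag{25}$$

*Consequently, for small $\varepsilon$:*

*(i) $N(\varepsilon)\ge\exp\big(c\sqrt{\log(1/\varepsilon)}\big)$.*

*(ii) $N(\varepsilon)\ge\varepsilon^{-c}$ if $\{\lambda_k\}$ is bounded, or if $\mu_k\asymp\mu_{k-1}^{1+\tau}$ with $\tau>0$, as in (7).*

*Proof.* Inequality (25) follows from Lemmas 4 and 5. The finitely many initial indices $l$, and those with $\lambda_l<\bar\lambda$, are absorbed by the term $k$.

Put $\Lambda=\max_{l\le k}\log\lambda_l$. Then

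$$\log(\mu_0/\mu_k)\le k\Lambda\le\tfrac14(k+\Lambda)^2,$$

so $\log N_k\ge c\sqrt{\log(1/\mu_k)}$. In the two cases of (ii) we have $k\ge c\log(1/\mu_k)$ and $\Lambda\ge c\log(1/\mu_k)$ respectively, so $N_k\ge\mu_k^{-c}$.

Let the first iterate with $\|r_0(w)\|\le\varepsilon$ be produced in outer iteration $k$. Then $k\to\infty$ as $\varepsilon\to0$, and $N(\varepsilon)\ge N_{k-1}$. Moreover,

$$\varepsilon\ge t\ge\mu_k/\kappa\ge c\mu_{k-1}^2.$$

Statements (i) and (ii) follow. □

Section 4 of [13] suggests accepting $w_k+\Delta w$, regardless of (6), whenever it passes the approximate SBKKT test. This does not help if $\lambda_k\to\infty$, as under rule (7). By Lemma 2(iii), the products at that point are $v_i/4+o(t)$ on $\mathcal D$ and $o(t)$ elsewhere. For large $k$, the point therefore fails the test for both $\mu_k$ and $\mu_{k-1}$. In this case Theorem 2 holds for the safeguarded method as well.

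### 4.2 Sharpness

**Theorem 3** *Consider the minimization of $x_1+\frac12x_2^2$ over $x\ge0$, with the exact Hessian and constant weight. Let $\{\mu_k\}$ be decreasing and let (L4) hold. Start from an interior point with $z=(1,x_2)^T$ and $x_2^2>x_1\ge\mu_0$. Then Assumption L holds, $\mathcal D=\{2\}$, and*

$$\log N_k\asymp k+\max_{1\le l\le k}\log\lambda_l$$

*for large $k$. In particular, $\log N(\varepsilon)\asymp\log(1/\varepsilon)$ in the cases of Theorem 2(ii), while $\log N(\varepsilon)\asymp\sqrt{\log(1/\varepsilon)}$ for $\lambda_k=e^k$.*

*Proof.* The Newton steps preserve the linear relation $z=(1,x_2)^T$. Hence $v=(x_1,x_2^2)^T$, $q_1=0$ and $q_2=(v_2-\mu)^2/(4v_2)$. By (9), the inequalities $v_2>v_1\ge\mu$ are preserved too.

The inner iterations terminate by [13, Theorem 2]. That theorem applies when the level sets of $F$ are compact, every variable has a bound, and $G$ is bounded and positive semidefinite. Compactness follows here from (8). Since $v\to0$ along the outer iterates, Assumption L holds with $x^*=0$ and $z^*=(1,0)^T$. By Theorem 2, only the upper bound remains.

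A step is taken only if $2(t-\mu)\ge\|v-\mu e\|>M_c\mu$, so $\theta\ge c$. By Lemma 4, the step sizes tend to zero. For large $k$ we thus have

$$t-t_+=2\alpha\theta t-\tfrac12\alpha^2q_2\ge c\alpha t.$$

This implies $c\alpha\sigma\le\mu/t_+-\mu/t$. Since $t\ge\mu$ throughout, summation gives $S_k\le C$.

With $D=v_2-v_1$ we have $0<D/t<2$, and hence

$$\frac{D_+}{t_+}=\frac{(1-\alpha)D+\alpha^2q_2}{(1-\alpha)t+\alpha\mu+\alpha^2q_2/2}\ge\frac{(1-\alpha)D}{(1-\alpha)t+\alpha\mu}\ge e^{-2\alpha\sigma}\frac Dt.$$

Therefore $\pi\asymp(D/t)^2\ge ce^{-Ck}$ throughout outer iteration $k$.

The second derivative of $F(w(\alpha),\mu)$ is $O(1)$ on $[0,\alpha_0]$, and $-\dot F\ge\rho\nu\sigma\pi$. Backtracking therefore gives $\alpha\ge c\sigma\pi$. As $\sigma\ge c/\lambda_k$, each step contributes at least $ce^{-Ck}\lambda_k^{-2}$ to $S_k$. Outer iteration $k$ thus contains at most $C\lambda_k^2e^{Ck}$ steps, and summation gives the upper bound on $N_k$.

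The assertions on $N(\varepsilon)$ follow from $\|r_0(w_{k+1})\|=O(\mu_k)$ and $\mu_k\ge c\mu_{k-1}^2$. □

## 5 Linear convergence with the scaled weight

With a constant weight, the centrality term eventually outweighs everything that $F_0$ can gain. The scaled weight restores the balance. The logarithmic terms in the merit functions of Forsgren and Gill [4] and Argáez and Tapia [1] also carry a factor $\mu$.

**Theorem 4** *Let Assumption L hold, let $\rho_k=\rho\mu_k$, and let $\{\lambda_k\}$ be bounded. Then, whatever $\mathcal D$ is, the number of Newton steps per outer iteration is bounded, and $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* Let $k$ be large. By Lemma 3, all iterates are regular, $t\asymp\mu$, and $\Theta=O(\mu^{2-\nu})$. Put

$$\Gamma=Q/\mu+\pi+\Theta.$$

By (10), $-\dot F\ge c\mu\Gamma$. By (12), $\|\Delta x\|=O(\sqrt{\mu\Gamma})$ and $\|\xi\|=O(\sqrt\Gamma)$. Lemma 2(i) then shows that $\|\Delta x\|\|\Delta w\|$ and $q_i=v_i\xi_i\zeta_i$ are $O(\mu\sqrt\Gamma)$. Since $r$ is affine in $(y,z)$, we obtain

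$$r(w(\alpha),\mu)=(1-\alpha)r(w,\mu)+O(\alpha^2\mu\sqrt\Gamma)\qquad(0\le\alpha\le1). \tag{26}$$

We now estimate the three terms of (8) for $0\le\alpha\le\alpha_0$.

First, by (15), the second derivative of $F_0$ along the segment is at most

$$C\big(\|\Delta x\|^2+\mu^{-1}\|A\Delta x\|^2+\mu^{-1}\|\Delta x\|^4+\mu\|\xi\|^2\big)\le CQ.$$

Second, $\pi$ is unchanged when $v$ is multiplied by a positive number. By (9) and $\delta=O(\sqrt\Gamma)$,

$$\frac{v(\alpha)}{1-\alpha+\alpha\sigma}=v+\alpha\sigma(te-v)+O(\alpha^2\mu\sqrt\Gamma).$$

Regarding $\pi$ as a function of $v$, we have $\nabla\pi(v)=O(\delta/\mu)$ and $\sigma\nabla\pi(v)^T(te-v)=\dot\pi$. Its Hessian is $O(\mu^{-2})$ between $v$ and the point just displayed. Hence

$$\pi(\alpha)\le\pi+\alpha\dot\pi+C\alpha^2\Gamma.$$

Third, (26) and (9) give

$$R(\alpha)^2\le(1-2\alpha)R^2+C\alpha^2(R^2+\mu^2\Gamma),\qquad t(\alpha)^{-\nu}=t^{-\nu}\{1+\nu\alpha(1-\sigma)+O(\alpha^2)\}.$$

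So $\Theta(\alpha)\le\Theta+\alpha\dot\Theta+C\alpha^2\Gamma$. Concavity of the logarithm gives $\eta(\alpha)\le\eta+\alpha\dot\eta+C\alpha^2\Gamma$.

Since $\rho_k=\rho\mu$, the three estimates add up to

$$F(w(\alpha),\mu)\le F(w,\mu)+\alpha\dot F+C\alpha^2\mu\Gamma.$$

Thus (6) holds for all $\alpha$ below a positive constant, and every accepted step size is at least $c$. Each step then reduces $\Psi$ by at least $c\Gamma$. As $0\le\Psi\le\kappa$, the sum of $\Gamma$ over an outer iteration is at most $C$.

By (26) and Young's inequality,

$$\|r(w_+,\mu)\|^2\le(1-c)\|r(w,\mu)\|^2+C\mu^2\Gamma.$$

Sum this over the outer iteration and use $r(w_k,\mu)=O(\mu)$. The result is $\sum\|r(w,\mu)\|^2\le C\mu^2$. Every step starts with $\|r(w,\mu)\|>M_c\mu$, so there are at most $C/M_c^2$ steps. By (L4), $O(\log(1/\varepsilon))$ outer iterations give accuracy $\varepsilon$. □

The scaled weight therefore improves on the constant one in two ways. With linear updates it removes the slowdown of Theorem 2, and under strict complementarity it admits unit steps for the whole range $\tau<1$ of [13].

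We have not treated quasi-Newton matrices or tolerances with $M_c\ge1$. Two further cases are left open: the constant weight when every bound is degenerate, and the scaled weight with superlinear updates on degenerate problems.
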